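# Critical exponents of the shrinking projection method in finite-dimensional Banach spaces of power type two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a 2-uniformly convex and 2-uniformly smooth Banach space of finite dimension $d\ge2$, for instance a Euclidean space. Put $\gamma_2=1$, $\gamma_3=4/3$ and $\gamma_{d+2}=1+\gamma_d/2$. We prove that, on a consistent problem, a shrinking projection method makes at most $O(\varepsilon^{-\gamma_d}\log^7(1/\varepsilon))$ cuts of depth at least $\varepsilon$, and that the exponent is attained for every $d$. Hence $\gamma_d$ is the exact worst-case complexity exponent of the method for common fixed points of two or more relatively nonexpansive mappings. It is also the critical exponent for the control sequence. Under a range condition, an algorithm for split equilibrium and fixed point problems converges to a solution whenever $\sum(1-\alpha_n)^\gamma=\infty$ for some $\gamma>\gamma_d$, and it can fail although this series diverges for all $0<\gamma<\gamma_d$.

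**Keywords:** Shrinking projection method, split equilibrium problem, relatively nonexpansive mapping, control condition, complexity.

**2020 MSC:** 47H09, 47J25, 90C25, 52A20.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $C\subset E$, the minimizer of $\phi(\cdot,x)$ on $C$ is written $\Pi_Cx$. The solution set of the equilibrium problem for $F:C\times C\to\mathbb R$ is
$$EP(F)=\{z\in C:F(z,y)\ge0\ \text{ for all }y\in C\}.$$
Let $A$ be a bounded linear operator from $E$ into a Banach space $E_2$, let $Q\subset E_2$ be closed and convex, and let $H:Q\times Q\to\mathbb R$. The split equilibrium problem [10] asks for a point of
$$\Omega=\{z\in EP(F):Az\in EP(H)\}.$$

In 2008, Takahashi, Takeuchi and Kubota [14] proposed the shrinking projection method for a nonexpansive mapping $S$ in a Hilbert space:
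$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
D_n=\{z\in D_{n-1}:\|z-y_n\|\le\|z-x_n\|\},\\
x_{n+1}=P_{D_n}x.
\end{cases}\tag{1.1}
$$
They obtained strong convergence when $\sup\alpha_n<1$; see also [3]. For relatively nonexpansive mappings in Banach spaces, Kimura and Takahashi [11] needed only $\liminf\alpha_n<1$. Takahashi and Zembayashi [15] added an equilibrium problem to a related hybrid scheme and assumed $\liminf\alpha_n(1-\alpha_n)>0$.

In 2017, Guo, Ping, Zhao and Cho [7] treated the split problem by pulling $H$ back to the bifunction $G(y,z)=H(Ay,Az)$ on $U=A^{-1}(Q)$. In terms of the resolvents recalled in Section 2, we consider their scheme in the form
$$
\begin{cases}
x_1=x\in E,\quad D_0=C,\\
u_n=T^F_{r_n}x_n,\quad z_n=T^G_{s_n}u_n,\\
y_n=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JS\Pi_Cz_n\big),\\
D_n=\{z\in D_{n-1}:\phi(z,y_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{D_n}x.
\end{cases}\tag{1.2}
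$$
In [7] the set $U$ is intersected with a ball of radius $n$. We omit this truncation, because the first balls need not contain the solutions.

Theorem 3.1 and Remark 3.4 of [7] assert convergence to a solution with no condition on $\{\alpha_n\}$. Some condition is needed, since $S$ plays no role when $\alpha_n\equiv1$. The assertion nevertheless raises a natural question: how fast may $\alpha_n$ tend to $1$?

Call $\operatorname{dist}(x_n,D_n)$ the *depth* of the $n$-th cut. The question leads to counting the cuts of depth at least $\varepsilon$. The usual estimate $\sum\|x_{n+1}-x_n\|^2<\infty$ bounds their number by $O(\varepsilon^{-2})$, as it does for level methods [4, 12]. In dimension $d$, packing caps in the manner of Dudley [5] gives $O(\varepsilon^{-(d+1)/2})$, which is no better once $d\ge3$. We know of no published exponent below $2$ in these dimensions.

In this paper we find the exact exponent for every $d\ge2$, assuming that $E$ is 2-uniformly convex and 2-uniformly smooth. It is
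$$
\gamma_d=\begin{cases}2-2^{(2-d)/2},&d\text{ even},\\[2pt] 2-\tfrac23\,2^{(3-d)/2},&d\text{ odd}.\end{cases}\tag{1.3}
$$
In such spaces we prove the following.

1. For nested closed convex sets with a common point, at most $O(\varepsilon^{-\gamma_d}\log^7(1/\varepsilon))$ cuts have depth at least $\varepsilon$ (Theorem 3.3).
2. Under the standard hypotheses on the data, with $Q\subset A(E)$ or $H=0$, scheme (1.2) converges to a solution if $\sum(1-\alpha_n)^\gamma=\infty$ for some $\gamma>\gamma_d$. No $\gamma<\gamma_d$ suffices (Theorems 3.4 and 4.3).
3. For two or more relatively nonexpansive mappings, the worst-case number of iterations needed to reach an $\varepsilon$-common fixed point is $\varepsilon^{-\gamma_d}$, up to the logarithmic factor (Theorem 5.1).

Both bounds are proved by changing the dimension two at a time, which explains the dependence on parity. We use John's ellipsoid [8] and Hilbert's space-filling curve [6]. Lemma 3.1 pairs each cap with a dual cap, an idea known from polytope approximation [2].

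## 2. Preliminaries

We call a smooth finite-dimensional Banach space $E$ *regular* if, for some $\kappa\ge1$ and all $x,y\in E$,
$$\|Jx-Jy\|\le\kappa\|x-y\|,\qquad \langle x-y,Jx-Jy\rangle\ge\kappa^{-1}\|x-y\|^2.$$
These inequalities express 2-uniform smoothness and 2-uniform convexity. From now on $E$ is regular and has dimension $d\ge2$. We fix a Euclidean norm $|\cdot|$ on $E$ and use it to identify $E^*$ with $E$.

We write $X\lesssim Y$ if $X\le cY$, where $c$ depends only on $E$ or on the dimension under discussion. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. A *dyadic* number is an integer power of $2$.

Both $J$ and $J^{-1}$ are Lipschitz and strongly monotone. Hence $\phi(x,y)\asymp\|x-y\|^2$, and for some $c>0$ and all $\alpha\in[0,1]$,
$$\phi\big(p,J^{-1}(\alpha Jx+(1-\alpha)Jy)\big)\le\alpha\phi(p,x)+(1-\alpha)\phi(p,y)-c\alpha(1-\alpha)\|Jx-Jy\|^2.\tag{2.1}$$
Expanding $\phi$ gives
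$$\mathcal H(x,y):=\{z:\phi(z,y)\le\phi(z,x)\}=\{z:2\langle z-x,Jy-Jx\rangle\ge\phi(x,y)\},$$
and therefore
$$\operatorname{dist}(x,\mathcal H(x,y))\asymp\|x-y\|.\tag{2.2}$$

A mapping $S:C\to C$ with fixed point set $F(S)\neq\emptyset$ is *relatively nonexpansive* if $\phi(p,Sz)\le\phi(p,z)$ for $p\in F(S)$ and $z\in C$, and if $z_n\to z$ and $z_n-Sz_n\to0$ imply $z\in F(S)$. The set $F(S)$ is then closed and convex [13].

Bifunctions are assumed to satisfy:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 9]). *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. In that case $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ for all $y\in C$.*

**Lemma 2.2** ([15]). *Let $F$ satisfy (A1)–(A4), and let $r>0$ and $x\in E$. Exactly one point $z=T_r^Fx\in C$ satisfies $F(z,y)+r^{-1}\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. The set $EP(F)$ is closed and convex, and $\phi(p,z)+\phi(z,x)\le\phi(p,x)$ for $p\in EP(F)$.*

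**Lemma 2.3** ([8]). *For every convex body $K\subset\mathbb R^j$ there are a point $c$ and an ellipsoid $\mathcal E$ centered at $0$ such that $c+\mathcal E\subset K\subset c+j\mathcal E$.*

**Lemma 2.4** ([6]). *If $m\ge1$ is dyadic, the Hilbert enumeration $k_0,\dots,k_{m^2-1}$ of $\{0,\dots,m-1\}^2$ satisfies $|k_a-k_{a'}|^2\lesssim|a-a'|$.*

We also use the elementary *interval lemma*: a finite family of intervals has a disjoint subfamily that covers at least half the measure of its union.

Let $B^j$ be the closed Euclidean unit ball of $\mathbb R^j$, with $B^0$ a point. For an affine function $\ell$, put $\|\ell\|=\max_{B^j}|\ell|=|\ell(0)|+|\nabla\ell|$.

**Definition 2.5.** A *$j$-chain* of length $N$, depth $\delta$ and size $R$ consists of affine functions $\ell_1,\dots,\ell_{N+1}$ on $\mathbb R^j$ and times $0\le t_1\le\dots\le t_{N+1}\le R^2$ such that:

- (C1) $\|\ell_m-\ell_n\|^2\le t_m-t_n$ for $m>n$;
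- (C2) for each $n\le N$ there is a point of $B^j$ at which $\ell_m\ge\ell_n+\delta$ for all $m>n$.

Let $N_j(R)$ be the greatest length of a $j$-chain of depth $1$ and size $R$.

Clearly $N_j(R)\le R^2$. By scaling, the greatest length for depth $\delta$ is $N_j(R/\delta)$.

## 3. Strong convergence theorems

**Lemma 3.1.** *Let $g$ be continuous and concave on $[-1,1]$, let $q_1,\dots,q_M$ be affine, and let $\sigma,\beta,\Delta>0$. Suppose that for each $i$ there is a point $v_i$ such that:*

1. *$|q_i'|\le\sigma$, and $g\ge q_i$ on $[v_i-1/\sigma,v_i+1/\sigma]\subset[-1,1]$;*
2. *$1\le(g-q_i)(v_i)\le\beta$, and $(q_k-q_i)(v_i)\ge1$ for $k>i$;*
3. *$\Delta/2<\max(g-q_i)\le\Delta$.*

*Then $M^2\lesssim\sigma\beta\Delta|Y|$, where $Y=\{v:g(v)-\min_iq_i(v)>\Delta/4\}$.*

*Proof.* Put $\chi_i=\min(g,q_i,\dots,q_M)$ and $\chi_{M+1}=g$. Let $I_i=[v_i-\lambda_i,v_i+\lambda_i]$ be the largest interval centered at $v_i$ and contained in $[-1,1]$ on which $\chi_{i+1}\ge q_i$. By (1) and (2), $\lambda_i\ge1/(2\sigma)$.

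By concavity, the region between $\chi_i=q_i$ and $\chi_{i+1}$ over $I_i$ has area at least $\lambda_i$, and $g-q_i\le2\beta$ on $I_i$. These regions have disjoint interiors. They lie at most $2\beta$ below the graph of $g$, over the set $X=\bigcup_i\{g\ge q_i\}$. By (3), at least half of each interval $\{g\ge q_i\}$ belongs to $Y$, so the interval lemma gives $|X|\le4|Y|$. Thus
$$\sum_i\lambda_i\le8\beta|Y|.$$

Next put $\chi_i^*(y)=\max_v(\chi_i(v)-yv)$. Fix $i$ and let $\psi(v)=(\chi_{i+1}-q_i)(v_i+v)$. At one end of $I_i$, say the right end, either the domain ends or $\psi(\lambda_i)=0$. Hence $\psi(v)\le1-v/\lambda_i$ for every admissible $v>\lambda_i$. For $y=q_i'-\theta$ with $0\le\theta\le1/(4\lambda_i)$, we get
$$\chi_{i+1}^*(y)-\chi_i^*(y)=\max_v(\psi+\theta v)-\max_v(\min(\psi,0)+\theta v)\ge1-\theta\lambda_i\ge\tfrac34.$$
These values of $y$ lie in $[-2\sigma,2\sigma]$. The functions $\chi_i^*$ increase with $i$, and $\chi_{M+1}^*-\chi_1^*\le\Delta$. Integration in $y$ gives $\sum_i\lambda_i^{-1}\lesssim\sigma\Delta$. The Cauchy–Schwarz inequality now gives the assertion. □

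**Lemma 3.2.** *For every $j\ge0$, $\;N_j(R)\lesssim R^{\gamma_{j+2}}\log^6(2+R)$.*

*Proof.* We have $N_0(R)\le R$, and $N_j(R)=0$ for $R<1$. Let $j\ge1$ and $R\ge1$, put $L=\log(2+R)$, and consider a $j$-chain of length $N$, depth $1$ and size $R$. For $j\ge2$ we assume the assertion for $j-2$.

**Step 1: cells.** For $n\le N$ let
$$K_n=\{\omega\in B^j:\ell_m(\omega)\ge\ell_n(\omega)\text{ for all }m>n\}.$$
By (C1) and (C2), $K_n$ contains a ball of radius $1/(2R)$. Let $\omega_n$ be the midpoint of the point in (C2) and the center given by Lemma 2.3. Let $\mathcal E_n$ be half of the ellipsoid in that lemma. Then
$$\omega_n+\mathcal E_n\subset K_n\subset\omega_n+3j\mathcal E_n,\qquad(\ell_m-\ell_n)(\omega_n)\ge\tfrac12\quad(m>n).\tag{3.1}$$
Choose a dyadic $w=w(n)$ such that the second largest semi-axis of $\mathcal E_n$ lies in $[w,2w)$. If $j=1$, use the only semi-axis. Then $1/R\lesssim w\le1$.

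If $j\ge2$, choose from a fixed finite set of orthonormal bases one whose first two vectors are within $1/10$ of the two longest axis directions of $\mathcal E_n$. In this basis, let $\pi$ be the projection onto the first two coordinates. Let $v_n$ be the first coordinate of $\omega_n$, and put $\Sigma_n=\{\omega\in B^j:|\omega^{(1)}-v_n|\le w/2\}$. Then
$$\pi K_n\text{ contains the disc of radius }w/2\text{ centered at }\pi\omega_n.\tag{3.2}$$
If $j=1$, put $\Sigma_n=B^1$. In both cases, with $\tau=14j$,
$$K_n\cap\Sigma_n\subset B(\omega_n,\tau w).\tag{3.3}$$
For $j=1$ this is immediate. For $j\ge2$ and $\omega\in K_n\cap\Sigma_n$, the component of $\omega-\omega_n$ orthogonal to the longest axis has norm at most $6jw$. The component along that axis therefore has norm at most $(6jw+w/2)/0.9$.

**Step 2: a stopping scale.** For dyadic $\rho$, divide $\{1,\dots,N\}$ into *$\rho$-blocks* according to the interval $[i\rho^2,(i+1)\rho^2)$ that contains $t_n$. For a block $\mathcal B$ put
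$$h_{\mathcal B}=\min\{\ell_m:\max\mathcal B<m\le N+1\}.$$
Let $\eta_n(\rho)=(h_{\mathcal B}-\ell_n)(\omega_n)$, where $\mathcal B$ is the $\rho$-block of $n$. This number lies in $[1/2,R]$ and is nondecreasing in $\rho$. Let $\rho_n$ be the least dyadic $\rho$ with $\eta_n(\rho)\le8\tau\rho w$. Then
$$4\tau\rho_nw<\eta_n(\rho_n)\le8\tau\rho_nw,\qquad\tau\rho_nw\ge\tfrac1{16}.\tag{3.4}$$
We claim that
$$\ell_m\ge\ell_n+\tfrac14\ \text{ on }B(\omega_n,2\tau w)\quad\text{for all }m>n\text{ in the }\rho_n\text{-block of }n.\tag{3.5}$$
Let $\rho\le\rho_n$ be the least scale at which $m$ and $n$ share a block. Then $|\nabla(\ell_m-\ell_n)|\le\rho$, while $(\ell_m-\ell_n)(\omega_n)\ge\eta_n(\rho/2)>4\tau\rho w$. So $\ell_m-\ell_n$ keeps at least half of its central value on the ball, and (3.1) gives (3.5).

Moreover, $\rho_n\le2R$. Otherwise the block is $\{1,\dots,N\}$, and (3.4) gives both $\tau w<1/8$ and $\ell_{N+1}\ge\ell_n$ on $B(\omega_n,2\tau w)$. Then $K_n$ contains a ball of radius $\tau w>6jw$, contrary to (3.1).

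Sort the indices into *classes* with the same $w$, the same $\rho=\rho_n$ and the same basis. There are $O(L^2)$ classes, and each meets at most $5R^2/\rho^2$ of the $\rho$-blocks.

**Step 3: one class in one block.** Fix a class, and let $\mathcal M$ be its part in a $\rho$-block $\mathcal B$. Subtract one affine function from the whole chain so that $|\nabla\ell_n|\le\rho$ for $n\in\mathcal B$. Put
$$h=h_{\mathcal B},\qquad b=\tau\rho w,\qquad\psi_n=h-\ell_n\quad(n\in\mathcal M).$$
The function $\psi_n$ is concave, it is nonnegative on $K_n$, and $4b<\psi_n(\omega_n)\le8b$. If $\omega\in K_n$, then $\omega_n-(\omega-\omega_n)/(3j)\in K_n$. Concavity therefore gives
$$0\le\psi_n\le8(3j+1)b\quad\text{on }K_n.\tag{3.6}$$
By (3.5), the convex set $\Sigma_n\cap\{\psi_n\ge0\}$ agrees with $\Sigma_n\cap K_n$ inside $B(\omega_n,2\tau w)$. By (3.3) and convexity, the two sets are equal.

Now let $\omega\in\Sigma_n$ and $|\omega-\omega_n|=r\tau w$ with $r>1$. Concavity gives $\psi_n(\omega)\le4b(1-r)$, and hence
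$$h(\omega)\le\ell_n(\omega_n)+(4-3r)b.\tag{3.7}$$

**Step 4: the case $j=1$.** Let $\omega^*$ maximize $h$ on $B^1$. For each $n\in\mathcal M$ we have $h(\omega^*)>\ell_n(\omega_n)+4b$. So (3.7) gives $|\omega^*-\omega_n|\le\tau w$, and then $\psi_n(\omega^*)>0$ and $\omega^*\in K_n$. By (3.5) and (3.6), the numbers $\psi_n(\omega^*)$ are $1/4$-separated and lie in $[0,32b]$. Thus $|\mathcal M|\lesssim b\lesssim\rho^2w^2$, and the class has $N'\lesssim R^2w^2$ members.

On the other hand, by (3.1) the regions
$$\{(\omega,s):|\omega-\omega_n|\le w/2,\ \ \ell_n(\omega)<s<\ell_n(\omega)+\tfrac14\}$$
are pairwise disjoint. They lie within vertical distance $R+1$ of the graph of $\ell_1$, so $N'w\lesssim R$. The two estimates give $N'^3\lesssim R^4$. Hence $N\lesssim R^{4/3}L^2$.

**Step 5: reduction of a block to one variable when $j\ge2$.** For $v\in[-1,1]$ and $n\in\mathcal M$ define the continuous concave functions
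$$g(v)=\max_{\omega\in B^j,\ \omega^{(1)}=v}h(\omega),\qquad g_n(v)=\max_{\omega\in B^j,\ \omega^{(1)}=v}\ \min\Big(h(\omega),\min_{m\in\mathcal M,\,m\ge n}\ell_m(\omega)\Big).$$
For $|v-v_n|\le w/2$ we have
$$|g_n(v)-\ell_n(\omega_n)|\le b.\tag{3.8}$$
The lower bound follows from (3.2) and (3.3). For the upper bound, use $\ell_n$ inside $B(\omega_n,\tau w)$ and (3.7) outside it.

Let $q_n\ge g_n$ be a supporting line at $v_n$. By (3.8), $|q_n'|\le4b/w\lesssim\rho$. By (3.4) and (3.6)–(3.8),
$$3b\le(g-q_n)(v_n)\lesssim b.$$
Also $g-q_n\ge-4b$ at $v_n\pm w/2$. So $g\ge q_n$ on $[v_n-w/5,v_n+w/5]$. Concavity then gives $3/16\le\max(g-q_n)\lesssim b/w\lesssim R$.

We next show that
$$q_m(v_n)\ge q_n(v_n)+\tfrac18\qquad(m,n\in\mathcal M,\ m>n).\tag{3.9}$$
Let $\omega^*$ attain $\mu=g_n(v_n)$. We have $\ell_n(\omega_n)\le\mu\le\ell_n(\omega_n)+b$, so (3.7) gives $\omega^*\in B(\omega_n,2\tau w)$. Put $\theta=1/(16b)\le1$ and $\omega=(1-\theta)\omega^*+\theta\omega_n$. Then
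$$h(\omega)\ge\mu+3\theta b=\mu+\tfrac3{16}.$$
By (3.5), every $m>n$ in $\mathcal M$ satisfies
$$\ell_m(\omega)\ge\ell_n(\omega)+\tfrac14\ge\mu-\theta b+\tfrac14=\mu+\tfrac3{16}.$$
Thus $q_m(v_n)\ge g_m(v_n)\ge\mu+3/16$, which proves (3.9).

For dyadic $\Delta$, let $M_{\mathcal B}$ be the number of $n\in\mathcal M$ with $\Delta/2<\max(g-q_n)\le\Delta$. Only $O(L)$ values of $\Delta$ occur, and all are at least $3/16$. Apply Lemma 3.1 to $8g$ and the corresponding lines $8q_n$, with $\sigma\asymp\rho$ and $\beta\asymp\rho w$. We can arrange $1/\sigma\le w/5$ because $\rho w\gtrsim1$. We obtain
$$M_{\mathcal B}^2\lesssim\rho^2w\Delta|Y|,\qquad Y=\Big\{g-\min_{n\in\mathcal M}q_n>\Delta/4\Big\}.\tag{3.10}$$

**Step 6: removal of two dimensions.** For $m\in\mathcal M$ let $Z_m=\pi\{\omega\in B^j:\psi_m(\omega)\ge\Delta/8\}$. Let $Z_{\mathcal B}$ be the union of these convex sets.

Take $v\in Y$ and a point $\omega$ attaining $g(v)$. Since $q_n\ge g_n$, some $m\in\mathcal M$ has $\psi_m(\omega)>\Delta/4$. Then $Z_m$ contains $\pi\omega$ and $\pi((\omega+K_m)/2)$. By (3.2) it contains a disc of radius $w/4$. Its area is therefore at least $w/4$ times the length of its projection onto the first axis.

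These projections cover $Y$, so the interval lemma gives $\operatorname{area}(Z_{\mathcal B})\ge w|Y|/8$. By (3.10),
$$M_{\mathcal B}^2\lesssim\rho^2\Delta\operatorname{area}(Z_{\mathcal B}).$$

Keep the class and $\Delta$ fixed, and suppose that $z\in B^2$ lies in $Z_{\mathcal B}$ for $k$ different blocks. Choose from each of them an index $m$ with $z\in Z_m$, and append $N+1$. Restrict the corresponding functions to the slice $B^j\cap\pi^{-1}(z)$, parametrized affinely by $B^{j-2}$. This gives a $(j-2)$-chain of length $k$, depth $\Delta/8$ and size $R$. Hence $k\le N_{j-2}(8R/\Delta)$.

By the Cauchy–Schwarz inequality and the induction hypothesis,
$$\Big(\sum_{\mathcal B}M_{\mathcal B}\Big)^2\lesssim R^2\Delta\sum_{\mathcal B}\operatorname{area}(Z_{\mathcal B})\lesssim R^2\Delta\,N_{j-2}(8R/\Delta)\lesssim R^{2+\gamma_j}L^6.$$
The last step uses $\gamma_j\ge1$ and $\Delta\gtrsim1$. Summing over the $O(L^3)$ choices of class and $\Delta$ gives $N\lesssim R^{1+\gamma_j/2}L^6=R^{\gamma_{j+2}}L^6$. □

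**Theorem 3.3.** *Let $E$ be regular of dimension $d\ge2$. Let $D_1\supset D_2\supset\cdots$ be closed convex sets with a common point within distance $R$ of $x\in E$. Put $x_1=x$ and $x_{n+1}=\Pi_{D_n}x$. Then, for $0<\varepsilon\le R$,*
$$\#\{n:\operatorname{dist}(x_n,D_n)\ge\varepsilon\}\lesssim(R/\varepsilon)^{\gamma_d}\log^7(2R/\varepsilon).$$
*In particular, $\sum_n\operatorname{dist}(x_n,D_n)^\gamma<\infty$ for every $\gamma>\gamma_d$.*

*Proof.* We may measure depth in the Euclidean norm. Put $t_n=\phi(x_n,x)\lesssim R^2$ and $\nu_n=2(Jx_n-Jx)$, so that $|\nu_n|^2\asymp t_n$. For $m>n$, Lemma 2.1 gives
$$0\le\langle x_m-x_n,\nu_n\rangle\le t_m-t_n,\qquad|x_m-x_n|^2\lesssim t_m-t_n.\tag{3.11}$$
Consider only the indices of depth at least $\varepsilon$. Their times are separated by a multiple of $\varepsilon^2$, so only $O(1)$ of them have $|\nu_n|\le\varepsilon$. Sort the others by the dyadic $r$ with $r\le|\nu_n|<2r$, where $\varepsilon/2\le r\lesssim R$.

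Put $e_n=\nu_n/|\nu_n|$. By separation, some unit vector $\zeta_n$ satisfies $\langle x_m-x_n,\zeta_n\rangle\ge\varepsilon$ for all $m>n$. Let $g_n$ be its component orthogonal to $e_n$. By (3.11),
$$\langle x_m-x_n,e_n+\theta g_n\rangle\ge\theta\varepsilon\qquad(m>n,\ 0\le\theta\le1).\tag{3.12}$$
If $|g_n|^2\le\varepsilon/r$, then (3.11) and (3.12) give $t_{n+1}-t_n\gtrsim\varepsilon r$. There are $O(r/\varepsilon)$ such indices for each $r$.

Sort the remaining indices by the dyadic $\eta$ with $\eta\le|g_n|<2\eta$, where $\frac12\sqrt{\varepsilon/r}\le\eta\le1$. For fixed $r$ we have $|e_m-e_n|\lesssim|t_m-t_n|^{1/2}/r$. We can therefore divide the indices with given $r$ and $\eta$ into $O(\eta^{-2})$ groups, in each of which
$$|t_m-t_n|\le\eta^2r^2,\qquad|e_m-e_n|\le\eta/100,\qquad|g_m-g_n|\le\eta/100.$$

Fix a group, and let $e,g$ be the vectors of its first member. The functional
$$\Lambda(\xi)=\frac{\langle\xi,g\rangle}{|g|^2}-\frac{\langle\xi,e\rangle}2$$
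has norm at most $3/(2\eta)$, with $\Lambda(e)=-1/2$ and $\Lambda(g)=1$. So it vanishes at $\xi_n=e_n+\theta_ng_n$ for some $\theta_n\in[1/3,2/3]$. Since $|\xi_n-e-\theta_ng|\le\eta/50$, we can write
$$\frac{\xi_n}{\langle\xi_n,e\rangle}=e+\frac g2+\eta\omega_n,\qquad\omega_n\in\{e,g\}^\perp,\quad|\omega_n|\le1.$$
On $\{e,g\}^\perp\cong\mathbb R^{d-2}$ define $\ell_n(\omega)=\langle x_n,e+g/2+\eta\omega\rangle$. By (3.12), these functions satisfy (C2) with depth $\varepsilon/4$. By (3.11),
$$\|\ell_m-\ell_n\|\lesssim\frac{t_m-t_n}r+\eta|x_m-x_n|\lesssim\eta\sqrt{t_m-t_n}.$$
Thus they form a chain of size $O(\eta^2r)$. By Lemma 3.2 and $\eta^2r/\varepsilon\ge1/4$, the group has
$$O\big((\eta^2r/\varepsilon)^{\gamma_d}\log^6(2R/\varepsilon)\big)$$
members. Multiply by $\eta^{-2}$ and sum over $\eta$ and $r$. Since $\gamma_d\ge1$, this gives the stated bound. Summing it over dyadic $\varepsilon$ gives the last assertion. □

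**Theorem 3.4.** *Let $E$ be regular of dimension $d\ge2$, let $E_2$ be any Banach space, and let $A:E\to E_2$ be linear. Let $C\subset E$ and $Q\subset E_2$ be nonempty, closed and convex. Let $F$ and $H$ satisfy (A1)–(A4), let $S:C\to C$ be relatively nonexpansive, and suppose that $\Gamma=\Omega\cap F(S)\ne\emptyset$. Assume that $Q\subset A(E)$ or $H=0$. Let $\inf r_n>0$, $\inf s_n>0$ and $\alpha_n\in[0,1]$. If*
$$\sum_{n=1}^\infty(1-\alpha_n)^\gamma=\infty\quad\text{for some }\gamma>\gamma_d,$$
*then the sequence generated by (1.2) converges to $\Pi_\Gamma x$.*

*Proof.* The bifunction $G$ satisfies (A1)–(A4). The assumption on $Q$ or $H$ gives $\Omega=EP(F)\cap EP(G)$, so $\Gamma$ is closed and convex.

Put $\lambda_n=1-\alpha_n$ and $w_n=\Pi_Cz_n$. For $p\in\Gamma$, inequality (2.1) and Lemmas 2.1 and 2.2 give
$$\phi(u_n,x_n)+\lambda_n\big[\phi(z_n,u_n)+\phi(w_n,z_n)+c\alpha_n\|Ju_n-JSw_n\|^2\big]\le\phi(p,x_n)-\phi(p,y_n).\tag{3.13}$$
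Hence $\Gamma\subset D_n$ for every $n$, and all the sequences are well defined and bounded. By (3.11), $x_n$ converges to a point $x^*$ with $\phi(x^*,x)\le\phi(p,x)$ for all $p\in\Gamma$. It remains to prove that $x^*\in\Gamma$.

By (2.2) and Theorem 3.3, $\sum\|x_n-y_n\|^\gamma<\infty$. So there is a subsequence along which $\lambda_n>0$ and $\|x_n-y_n\|/\lambda_n\to0$. All limits below are taken along it.

The right side of (3.13) is $O(\|x_n-y_n\|)$. Therefore $u_n,z_n,w_n\to x^*$ and $\alpha_n\|Ju_n-JSw_n\|^2\to0$. Also
$$\lambda_n\|Ju_n-JSw_n\|=\|Ju_n-Jy_n\|\to0.$$
Since $\alpha_n+\lambda_n=1$, we get $w_n-Sw_n\to0$. Thus $x^*\in F(S)$.

For $y\in C$, (A2) gives $F(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jx_n\rangle\to0$. So $F(y,x^*)\le0$ by (A4). With $y^t=ty+(1-t)x^*$ it follows that $0=F(y^t,y^t)\le tF(y^t,y)$, and (A3) gives $F(x^*,y)\ge0$. The same argument applied to $z_n$ gives $x^*\in EP(G)$. □

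## 4. Nonconvergence theorems

**Lemma 4.1.** *For every $j\ge0$ and $R\ge1$, $\;N_j(R)\gtrsim R^{\gamma_{j+2}}$.*

*Proof.* For $j=0$, take $\ell_n=n$ and $t_n=(n-1)R$ for $n\le\lfloor R\rfloor+1$.

Let $j=1$, and let $m=2^p$ with $p\ge1$. Define $\mu_s=3^{s/2}+\sum_{i<s}\mu_i$ for $s\ge0$. Then $\sum_{i<s}\mu_i\le4\cdot2^s$. Write each integer $a\in[0,m^4]$ as
$$a=6^pc_p+\sum_{s<p}6^s(2c_s+b_s),$$
where $c_p\ge0$ is an integer, and $c_s\in\{0,1,2\}$ and $b_s\in\{0,1\}$ for $s<p$. Put
$$h_a=\sum_{s\le p}3^sc_s,\qquad k_a=\sum_{s<p}\mu_sb_s,\qquad\ell_a(\omega)=h_a+k_a^2-8mk_a\omega.$$
We have $0\le k_a\le4m$ and $0\le h_a\le2m^3$.

Let $a<a'$, and let $s$ be the highest position at which their digits differ. At $\omega=k_a/(4m)$,
$$\ell_{a'}-\ell_a=h_{a'}-h_a+(k_{a'}-k_a)^2.$$
If $c_s'>c_s$, then $h_{a'}-h_a\ge1$. Otherwise $c_s'=c_s$ and $b_s'>b_s$, so $h_{a'}-h_a\ge1-3^s$ and $k_{a'}-k_a\ge3^{s/2}$. This proves (C2) with depth $1$.

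Moreover, $\|\ell_{a'}-\ell_a\|^2\lesssim m^24^s$ if $s<p$. If $s=p$, then
$$\|\ell_{a'}-\ell_a\|^2\lesssim m^33^p(c_p'-c_p)+m^4\lesssim m^26^p(c_p'-c_p).$$
So (C1) holds with times equal to a constant multiple of
$$m^2\Big(6^pc_p+\sum_{s<p}4^s\lfloor a/6^s\rfloor\Big)\le4m^6.$$
The chain has length $m^4$ and size $O(m^3)$. This gives the exponent $4/3$.

Finally, take a $j$-chain of length $N\ge1$, depth $1$ and size $R$, with points $\omega_n$ as in (C2). Let $m\ge1$ be the largest dyadic number with $Nm^4\le R^2$. Let $k_a$ now denote the enumeration in Lemma 2.4. On $\mathbb R^j\times\mathbb R^2$ define
$$\ell_{n,a}(\omega,\omega')=\ell_n(2\omega)+|k_a|^2-8m\langle k_a,\omega'\rangle,$$
and order these functions lexicographically.

At the point $(\omega_n/2,k_a/(4m))\in B^{j+2}$, a later function $\ell_{n',a'}$ exceeds $\ell_{n,a}$ by
$$(\ell_{n'}-\ell_n)(\omega_n)+|k_{a'}-k_a|^2\ge1.$$
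Here we take $\omega_{N+1}=0$. Condition (C1) holds with times equal to a constant multiple of $t_n+m^2(a+2m^2(n-1))$. We obtain a $(j+2)$-chain of size $O(R)$ and length at least $Nm^2\ge R\sqrt N/4$. The assertion follows by induction. □

The next lemma turns chains into runs of a shrinking projection method.

**Lemma 4.2.** *Let $E$ be regular of dimension $d\ge2$, and let $\|x\|=1$. There is $\sigma_0>0$ such that, for each $\lambda\in(0,1]$, some $\varrho>0$ has the following property.*

*Let $\{\ell_n\}$ be a finite or infinite sequence of affine functions on $\mathbb R^{d-2}$ satisfying (C1) with times in $[0,\varrho^2]$. Suppose that each $\ell_n$, except a last one, satisfies (C2) with some depth $\delta_n>0$. Then there are points $a_n$ and closed half-spaces $V_n$ and $W_n$, with no $W_n$ for a last index, such that:*

**(a)** *The numbers $\phi(a_n,x)$ are positive and strictly increasing. Also $a_n=\Pi_{V_n}x$, $\operatorname{dist}(a_n,W_n)\gtrsim\delta_n$, and $a_m\in V_n\cap W_n$ for $m>n$.*

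**(b)** *If $\phi(z,x)\le\sup_n\phi(a_n,x)$, then $\|z-x\|\le1/2$. If in addition $V$ is one of these half-spaces and $z\notin V$, there are $\xi$ with $|\xi|=1$ and $s\in(0,\lambda\sigma_0)$ with $s\asymp\operatorname{dist}(z,V)$ such that*
$$V=\mathcal H\big(z,J^{-1}(Jz+s\xi)\big),\qquad\|J^{-1}(Jz+\sigma\xi)\|<\|z\|\quad(0<\sigma\le\sigma_0).$$

**(c)** *Start from $x_1=x$ and $D_0=E$, and impose the cuts $V_1,W_1,V_2,W_2,\dots$ one at a time, omitting any that contains the current iterate. Then the iterates are distinct and satisfy the first hypothesis of (b), and $W_n$ is imposed at the iterate $a_n$.*

*Proof.* Put $f=\phi(\cdot,x)$ and $e=-x/|x|$. We may assume $\ell_1=0$. Identify $e^\perp$ isometrically with $\mathbb R\times\mathbb R^{d-2}$. Put $p_n=(\ell_n(0),\nabla\ell_n)$ and $\zeta_n=(1,\omega_n)$, where $\omega_n$ is the point in (C2). Then $|p_n|\le\varrho$, and for $m>n$,
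$$|p_m-p_n|^2\le t_m-t_n,\qquad\langle p_m-p_n,\zeta_n\rangle\ge\delta_n.$$

Let $\theta>0$ be small. If $\varrho/\theta$ is small enough, regularity gives
$$\langle e,\nabla f\rangle\asymp|\nabla f|\asymp\theta\quad\text{on }\{x+he+p:\theta\le h\le3\theta,\ |p|\le\varrho\}.\tag{4.1}$$
Given $k\ge1$, take $k\varrho/\theta$ sufficiently small. By (4.1) and the intermediate value theorem, there are $h_n\in[\theta,3\theta]$ such that $a_n=x+h_ne+p_n$ satisfies
$$f(a_n)=f(x+2\theta e)+kt_n.$$
Again by (4.1),
$$|h_m-h_n|\lesssim k(t_m-t_n)/\theta+|p_m-p_n|\lesssim\sqrt{t_m-t_n},$$
with constants independent of $k$ and $\theta$. We can therefore fix $k$ so that $\phi(a_m,a_n)\le k(t_m-t_n)$. It follows that
$$\langle a_m-a_n,\nabla f(a_n)\rangle=f(a_m)-f(a_n)-\phi(a_m,a_n)\ge0\qquad(m>n).$$
With $e_n=\nabla f(a_n)/|\nabla f(a_n)|$, assertion (a) holds for
$$V_n=\{z:\langle z-a_n,e_n\rangle\ge0\},\qquad W_n=\{z:\langle z-a_n,e_n+\zeta_n\rangle\ge\delta_n\}.$$

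In (b) we have $|z-x|\lesssim\theta$ and $\operatorname{dist}(z,V)\lesssim\theta$. Let $\xi$ be the inner unit normal of $V$. Since $\zeta_n\perp e$, (4.1) gives $\langle e,\xi\rangle\gtrsim1$. Hence $-\langle z,\xi\rangle\gtrsim1$ when $\theta$ is small. For $y=J^{-1}(Jz+\sigma\xi)$,
$$\|y\|^2-\|z\|^2=\phi(z,y)+2\sigma\langle z,\xi\rangle,\qquad\phi(z,y)\lesssim\sigma^2.$$
So $\|y\|<\|z\|$ for $0<\sigma\le\sigma_0$, where $\sigma_0$ is independent of $\theta$.

The half-space $\mathcal H(z,y)$ has inner normal $\xi$. Its distance from $z$ is continuous in $\sigma$ and comparable to $\sigma$. It therefore equals $V$ for some $\sigma=s\asymp\operatorname{dist}(z,V)$. Choosing $\theta$ small in terms of $\lambda$ proves (b).

For (c), once $V_n$ has been treated, $a_n$ is feasible and minimizes $f$ on $V_n$, so it is the iterate. After $W_n$ is imposed, the iterate $z$ satisfies $f(z)\le f(a_{n+1})$. Thus either $z=a_{n+1}$ or $z\notin V_{n+1}$, and the induction continues. Every imposed cut strictly increases $f$, so the iterates are distinct. □

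**Theorem 4.3.** *Let $E$ be regular of dimension $d\ge2$. Take $C=Q=E_2=E$, $A=I$, $F=H=0$ and $\|x\|=1$. There are a relatively nonexpansive mapping $S:E\to E$ with $F(S)=\{0\}$ and a sequence $\{\alpha_n\}\subset(0,1)$ such that*
$$\sum_{n=1}^\infty(1-\alpha_n)^\gamma=\infty\quad\text{for every }0<\gamma<\gamma_d,$$
*while the sequence generated by (1.2) satisfies $\|x_n-x\|\le1/2$ for all $n$. In particular, it does not converge to the solution.*

*Proof.* For $i\ge1$, Lemma 4.1 provides a $(d-2)$-chain of size $2^{-i}$, depth $2^{-i-i^2}$ and length $\gtrsim2^{i^2\gamma_d}$. Normalize its first function to be zero, discard its last function, and subtract $6\cdot2^{-i}$ from the rest.

On $B^{d-2}$, every function of a later chain then exceeds every function of the $i$-th chain by an amount between $2^{-i}$ and $7\cdot2^{-i}$. Concatenate the chains, starting the time interval of the $(i+1)$-th chain $50\cdot4^{-i}$ later than that of the $i$-th. Conditions (C1) and (C2) are preserved, and the total time is finite. After one rescaling, Lemma 4.2 applies with $\lambda=1$.

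Let $\{x_n\}$ be the run in (c). At $x_n$, take $\xi$ and $s$ from (b) for the cut imposed there, and put
$$Sx_n=J^{-1}(Jx_n+\sigma_0\xi),\qquad1-\alpha_n=s/\sigma_0.$$
Put $Sz=0$ at all other points. Then $\|Sz\|<\|z\|$ for $z\ne0$, and $\inf_n\|x_n-Sx_n\|>0$. So any sequence whose residuals tend to zero converges to $0$. Hence $S$ is relatively nonexpansive, and (1.2) generates $\{x_n\}$.

Counting only the steps at which a cut $W_n$ is imposed, we find that $\sum(1-\alpha_n)^\gamma$ is at least a positive multiple of
$$\sum_i2^{i^2(\gamma_d-\gamma)-i\gamma}=\infty.\qquad\square$$

**Remark 4.4.** If the balls used in [7] are centered at $x$, they contain all these iterates. So Theorem 4.3 also applies to the truncated scheme of [7, Theorem 3.1].

## 5. Applications

Let $S_1,\dots,S_k:C\to C$ be relatively nonexpansive, and fix $\alpha\in[0,1)$. The shrinking projection method for their common fixed points is
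$$
\begin{cases}
x_1=x\in C,\quad D_0=C,\\
y_{n,i}=J^{-1}(\alpha Jx_n+(1-\alpha)JS_ix_n),\\
D_n=D_{n-1}\cap\bigcap_{i=1}^k\mathcal H(x_n,y_{n,i}),\\
x_{n+1}=\Pi_{D_n}x.
\end{cases}\tag{5.1}
$$
Write $\operatorname{res}(z)=\max_i\|z-S_iz\|$.

**Theorem 5.1.** *Let $E$ be regular of dimension $d\ge2$. Consider the instances of (5.1) that have a common fixed point within distance $1$ of $x$. There are $c_1,c_2,\varepsilon_0>0$, depending only on $E$ and $\alpha$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *In every instance, $\operatorname{res}(x_n)\ge\varepsilon$ for at most $c_1\varepsilon^{-\gamma_d}\log^7(1/\varepsilon)$ indices $n$.*
2. *In some instance with one continuous mapping, $\operatorname{res}(x_n)\ge\varepsilon$ for at least $c_2\varepsilon^{-\gamma_d}$ indices $n$.*
3. *In some instance with two continuous mappings, $\operatorname{res}(x_n)\ge\varepsilon$ for every $n\le c_2\varepsilon^{-\gamma_d}$.*

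*Proof.* By (2.1), the common fixed points belong to every $D_n$. By (2.2), $\operatorname{dist}(x_n,D_n)\gtrsim(1-\alpha)\operatorname{res}(x_n)$. So (1) follows from Theorem 3.3.

For (2) and (3), take $C=E$, $\|x\|=1$ and $\lambda=1-\alpha$, and let $\varrho$ be given by Lemma 4.2. By Lemma 4.1, there is a $(d-2)$-chain of size $\varrho$ and length at least $c_2\varepsilon^{-\gamma_d}$ whose depth is a prescribed large constant times $\varepsilon$.

In the notation of Lemma 4.2(b), the assignment
$$Sz=J^{-1}\big(Jz+(s/\lambda)\xi\big)$$
produces the cut $V$ at $z$. It satisfies $\|Sz\|<\|z\|$ and $\|z-Sz\|\gtrsim\operatorname{dist}(z,V)$.

For (2), make these assignments along the run in Lemma 4.2(c). The residual is at least $\varepsilon$ wherever a cut $W_n$ is imposed.

For (3), let both mappings produce $V_1$ at $x$. The depth of this cut is bounded below independently of $\varepsilon$. At $a_n$, let $S_1$ produce $W_n$ and let $S_2$ produce $V_{n+1}$. The latter excludes $a_n$ by Lemma 4.2(a). The iterates are then $x,a_1,a_2,\dots$, and the residual stays at least $\varepsilon$ until the chain is exhausted.

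Each mapping has been prescribed at finitely many nonzero points. Multiply each prescribed value by a continuous $[0,1]$-valued cutoff equal to $1$ at its point, and add the results. If the supports are disjoint and small enough, the extension satisfies $S0=0$ and $\|Sz\|<\|z\|$ for $z\ne0$. It is thus continuous and relatively nonexpansive, with $F(S)=\{0\}$. □

For the split feasibility problem, the bound does not depend on the dimension or geometry of the second space.

**Corollary 5.2.** *Let $E$ be regular of dimension $d\ge2$, and let $A\ne0$ be a linear operator from $E$ into a Banach space. Let $C$ and $Q$ be closed and convex, put $U=A^{-1}(Q)$, and suppose that $C\cap U$ has a point within distance $R$ of $x_1=x\in C$. Define*
$$D_0=C,\qquad D_n=D_{n-1}\cap\mathcal H(x_n,\Pi_Ux_n),\qquad x_{n+1}=\Pi_{D_n}x.$$
*Then, for $0<\varepsilon\le R$,*
$$\#\{n:\operatorname{dist}(Ax_n,Q)\ge\varepsilon\|A\|\}\lesssim(R/\varepsilon)^{\gamma_d}\log^7(2R/\varepsilon).$$

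*Proof.* Lemma 2.1 gives $C\cap U\subset D_n$. Also $\operatorname{dist}(Ax_n,Q)\le\|A\|\,\|x_n-\Pi_Ux_n\|$. Apply (2.2) and Theorem 3.3. □

**Example 5.3.** In the Euclidean space $\mathbb R^d$ the first exponents are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\gamma_d$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ | $11/6$ | $15/8$ |

In $\mathbb R^4$, for instance, (5.1) with two mappings needs $\varepsilon^{-3/2+o(1)}$ iterations in the worst case. In the same space, Theorem 3.4 allows $\alpha_n=1-n^{-s}$ for every $0<s<2/3$.

## 6. Conclusions

In every 2-uniformly convex and 2-uniformly smooth space of finite dimension $d\ge2$, the number $\gamma_d$ in (1.3) is the sharp exponent for three quantities: the number of deep cuts, the worst-case complexity for common fixed points of two or more relatively nonexpansive mappings, and the divergent-series control condition in (1.2).

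Several finer questions remain open. We have not decided whether a logarithmic factor is necessary, or what happens in Theorem 3.4 at $\gamma=\gamma_d$. Theorem 4.3 uses a discontinuous mapping and a control sequence that need not be monotone, so narrower classes may have smaller exponents. For a single mapping, Theorem 5.1 determines the exponent of the number of iterates with large residual, but gives only an upper bound for the first index at which the residual is small.

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, Lecture Notes in Pure and Appl. Math., **178**, Dekker, New York (1996), 15–50.

[2] S. Arya, G. D. da Fonseca, D. M. Mount, *Optimal area-sensitive bounds for polytope approximation*, Proc. 28th Symposium on Computational Geometry (2012), 363–372.

[3] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393 (2009).

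[4] B. Cox, A. Juditsky, A. Nemirovski, *Dual subgradient algorithms for large-scale nonsmooth learning problems*, Math. Program., **148** (2014), 143–180.

[5] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, **10** (1974), 227–236.

[6] C. Gotsman, M. Lindenbaum, *On the metric properties of discrete space-filling curves*, IEEE Trans. Image Process., **5** (1996), 794–797.

[7] B. Guo, P. Ping, H. Zhao, Y. J. Cho, *Strong and weak convergence theorems for split equilibrium problems and fixed point problems in Banach spaces*, J. Nonlinear Sci. Appl., **10** (2017), 2886–2901.

[8] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, New York (1948), 187–204.

[9] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13** (2002), 938–945.

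[10] K. R. Kazmi, S. H. Rizvi, *Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem*, J. Egyptian Math. Soc., **21** (2013), 44–51.

[11] Y. Kimura, W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl., **357** (2009), 356–363.

[12] C. Lemaréchal, A. Nemirovskii, Y. Nesterov, *New variants of bundle methods*, Math. Program., **69** (1995), 111–147.

[13] S. Matsushita, W. Takahashi, *Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl., **2004** (2004), 37–47.

[14] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[15] W. Takahashi, K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal., **70** (2009), 45–57.
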